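# A hierarchical partial path relaxation and the size of strong path programming formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dollevoet, Pecin and Spliet showed that a path programming problem with a fixed number of classical resources has a partial path reformulation with polynomially solvable pricing. Their partial paths have constant length, and the LP bound may be far below the path bound. For problems with classical resources and arc-additive coefficients, we give an exact reformulation with a guarantee. Every solution of its LP relaxation is a combination of walks that have no cycle of at most $k$ arcs and exceed no resource bound by more than a fraction $\varepsilon$ of the range of that resource. Its bound is therefore at least the partial path bound of every length up to $k$ for the instance with these wider windows. For $d$ resources with non-negative consumption, the size and the pricing time are $2^{O(k)}(\varepsilon^{-1}\log(d+2))^{O(d)}$ times a fixed polynomial. On $n$ vertices this is polynomial for $k=O(\log n)$, either with fixed $d$ and inverse-polynomial $\varepsilon$, or with fixed $\varepsilon$ and $d=O(\log n/\log\log\log n)$. For $\varepsilon\le 1/\log(d+2)$, the exponent is optimal up to a constant factor among all linear formulations with this guarantee.

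**Keywords:** Path programming, Partial path relaxation, Column generation, Extended formulations

## 1 Introduction

We consider binary programs whose variables correspond to resource-feasible paths in a graph, as in crew scheduling and vehicle routing. Their linear programming (LP) relaxation, whose value we call the path bound, is solved by column generation. The pricing problem is a shortest path problem with resource constraints (SPPRC), which is strongly NP-hard [10]. It is therefore common to accept a weaker bound in return for easier pricing, for example through $k$-cycle elimination [13] or ng-paths [3].

Dollevoet, Pecin and Spliet [9] call these programs path programming (PP) problems. They replace paths by partial paths, which are joined by constraints on average resource amounts. Their main complexity result [9, Proposition 7] is that, for an SPPRC with a fixed number of classical resources, some partial path reformulation has a polynomially solvable pricing problem. The proof enumerates all partial paths of a constant length $k$. Hence the degree of the polynomial grows with $k$, and nothing is promised about the distance to the path bound. For capacitated vehicle routing, Dollevoet, Munari and Spliet [8] show that there is no strongest compact formulation unless P = NP.

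In this paper we ask how strong a reformulation can be while pricing remains polynomial. We show that averaging is almost harmless on partial paths that consume little, provided that it is done separately for each pair of end points and each approximate resource state. Longer stretches of a path are then handled by a shallow hierarchy of rounded labels.

We obtain the following results, all for classical resources and arc-additive coefficients.

- The polynomiality result of [9] holds for any number of resources (Proposition 2). This step is elementary.
- Our main result, Proposition 8, is an exact reformulation whose bound is at least that of [9] for any prescribed constant length. It is also at least the bound of every length up to $k$ for the instance with windows widened by $\varepsilon$, and on acyclic graphs at least the path bound of that instance. The degree of the polynomial does not depend on $k$ or on the number $d$ of resources with non-negative consumption. For a fixed number of resources and polynomially bounded integer data, logarithmic length is reached without any widening.
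- Every linear formulation with this guarantee has size $2^{\Omega(k+d\log(1/\varepsilon))}$ in the worst case. Under the exponential time hypothesis (ETH), the widening cannot be dropped for general data (Proposition 9).

The construction uses several known ideas. Rounding resources is standard in approximation schemes for constrained paths [12, 20], where $d$ resources cost a factor $(n/\varepsilon)^{O(d)}$. Geometric rounding along a tree appears in [15], and linear formulations of tree-shaped dynamic programs in [16]. Our coupling argument adapts that of Bárány and Grinberg [5]. Color coding [1] has been used for pricing [19] and for extended formulations [14]. Arc-flow relaxations are attached to a compact routing model in [23]. Related algorithms with violated constraints are given in [6], for integer programs with few constraints, and in [4], for dynamic programs with many packing constraints and a violation that grows with the instance. To our knowledge, the formulation of Section 4 and the resulting guarantee for PP are new.

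Sections 2 and 3 describe the SPPRC and the bounds that we compare. Section 4 develops the hierarchical relaxation for acyclic graphs. Section 5 contains the main result and the lower bounds. Sections 6 and 7 give examples, and Section 8 concludes.

## 2 Shortest path problem with classical resources

Let $G=(V,A)$ be a directed multigraph without loops, with source $s$, sink $t$, $V'=V\setminus\{s,t\}$, $n=|V|$ and $m=|A|$. We assume that no arc enters $s$, leaves $t$, or goes directly from $s$ to $t$. A path is a walk without repeated vertices. A walk is *$k$-cycle-free* if each of its subwalks with at most $k$ arcs is a path.

Let $R$ be the set of resources. Each arc $e$ has a consumption $\tau^e\in\mathbb Q^R$, and each vertex $v$ has a non-empty window $[a^v,b^v]$ with $a^v,b^v\in\mathbb Q^R$. A *schedule* for a walk $(v_0,e_1,v_1,\dots,e_L,v_L)$ consists of vectors $y^i\in[a^{v_i},b^{v_i}]$ with $y^i\ge y^{i-1}+\tau^{e_i}$. A walk with a schedule is *feasible*. These are the classical resources of [9, Section 5.2]. We write $\tau(P)$ for the total consumption of a walk $P$, and $\chi^P$ for the vector counting its arcs.

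The *range* of resource $r$ is $H_r=\max_v b^v_r-\min_v a^v_r$. For $0<\varepsilon\le 1/2$, the *widened instance* is obtained by raising each $b^v_r$ by $\varepsilon H_r$. A walk that is feasible in it is *$\varepsilon$-feasible*.

A resource of range zero only forbids certain arcs, so it can be removed together with those arcs. After translating and scaling the others, all windows lie in $[0,1]^R$ and all ranges equal 1. We use this normalization unless we speak of integer data. Vector inequalities are componentwise, a scalar added to a vector is added to each component, and $\log$ has base 2.

The *earliest schedule* is given by $y^0=a^{v_0}$ and $y^i=\max\{a^{v_i},y^{i-1}+\tau^{e_i}\}$. Expanding this recursion shows that a walk is $\varepsilon$-feasible if and only if

$$a^{v_i}+\sum_{l=i+1}^{j}\tau^{e_l}\le b^{v_j}+\varepsilon\qquad\text{for all } i\le j. \tag{1}$$

In particular, if the original data are integers and $\varepsilon H_r<1$ for all $r$, then every $\varepsilon$-feasible walk is feasible.

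## 3 Path programming problem

### 3.1 Formulation in arc flows

A PP problem asks for a cheapest collection of feasible $s,t$-paths that visits each vertex of $V'$ at most once and satisfies linear side constraints. We assume that the cost and the side constraint coefficients of a path are sums over its arcs. This is the setting of [9, Section 5.2], in which pricing is an SPPRC with constant arc costs.

Let $f\in\mathbb R^A_+$ denote the arc flow, $f(\mathrm{in}(v))$ the flow into $v$, and $f(u,v)$ the total flow on the arcs from $u$ to $v$. Let $M$ be the set of flows that satisfy, for some $\pi$,

$$f(\mathrm{in}(v))\le 1\qquad \forall v\in V', \tag{2}$$

$$Bf\le B_0, \tag{3}$$

$$\pi_u-\pi_v+(|V'|+1)f(u,v)\le |V'|\qquad\forall u,v\in V',\ u\neq v. \tag{4}$$

Here (3) are the side constraints and (4) are subtour elimination constraints as in [9]. For a cone $K\subseteq\mathbb R^A_+$ and arc costs $c$, define

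$$z(K)=\inf\{c^Tf: f\in K\cap M\}.$$

Let $K^{\rm path}$ be the cone generated by the vectors $\chi^P$ of the feasible $s,t$-paths. Then $z(K^{\rm path})$ is the path bound, because (4) is redundant for combinations of paths. Indeed, consider a cyclic sequence of $q$ distinct vertices of $V'$. A path that visits $j\ge1$ of them uses at most $j-1\le j(1-1/q)$ steps of the sequence. By (2), the flow on these steps is at most $q-1\le q|V'|/(|V'|+1)$. So the difference constraints (4) have no negative cycle, and a suitable $\pi$ exists.

### 3.2 Partial path bounds

As in [9], a partial path has *roughly length $j$* if it has exactly $j$ arcs, or ends at $t$ and has between 1 and $j$ arcs. A column is such a partial path together with a schedule. Give non-negative weights to finitely many columns, subject to two conditions at each $v\in V'$:

- The columns starting at $v$ have the same total weight as those ending at $v$.
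- The weighted sum of the resource vectors at $v$ over the columns starting there is at least that over the columns ending there.

Let $K_j$ be the cone of the resulting arc flows. Then $z(K_j)$ is the partial path bound of [9] for length $j$, with the subtour elimination constraints retained. Let $K_j^\varepsilon$ be the same cone for the widened instance. Finally, let $K^{\rm walk}_{k,\varepsilon}$ be the cone generated by the $\varepsilon$-feasible $k$-cycle-free $s,t$-walks. Cutting scheduled walks into pieces gives

$$K^{\rm path}\subseteq K_j\subseteq K_1,\qquad K^{\rm walk}_{k,\varepsilon}\subseteq K_j^\varepsilon\quad\text{for } j\le k. \tag{5}$$

The following is the validity argument of [9, Proposition 2], stated for cones.

**Proposition 1.** *If $K^{\rm path}\subseteq K\subseteq K_1$, then the integer points of $K\cap M$ are exactly the arc flows of the feasible solutions of the PP problem.*

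*Proof.* The flow of a feasible solution lies in $K^{\rm path}\cap M$. Conversely, let $f\in K_1\cap M$ be integer. By flow conservation and (2), it consists of $s,t$-paths and cycles that are disjoint on $V'$. Summing (4) around a cycle shows that there are no cycles.

For each used arc, average the schedules of its columns, whose total weight is 1. This gives a schedule for that arc. By the second linking condition, the vector at the start of a used arc is at least the vector at the end of the preceding arc. The start vectors along a path, followed by the last end vector, thus form a schedule. □

The restriction on the number of resources in [9, Proposition 7] can be removed by a disjunctive argument [2].

**Proposition 2.** *For fixed $p$ and any number of resources, the pricing problem for partial paths of roughly length $p$ is polynomially solvable, and $K_p$ has a linear formulation of polynomial size.*

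*Proof.* There are at most $pm^p$ partial paths $P$. The schedules of $P$ form a polytope $Y(P)$ with $O(p|R|)$ inequalities. The reduced cost is affine in the schedule, so pricing takes one LP for each $P$.

For the formulation, replace all columns on $P$ by their total weight $x_P$ and the weighted sum of their schedules. This sum ranges over $x_PY(P)$, which is described by multiplying the right-hand sides of $Y(P)$ by $x_P$. The linking conditions are linear in the new variables. □

## 4 Hierarchical partial path relaxation

In this section we assume that $G$ is acyclic and that there are $d\ge1$ resources, all with non-negative consumption. We also assume that $t$ has window $[0,1]^d$ and that the arcs entering $t$ consume nothing. It then suffices to check (1) for vertices other than $t$. Section 5.1 reduces the general case to this one.

### 4.1 Reformulation

Define

$$\theta=\frac{\varepsilon}{32},\qquad \gamma=\frac{\theta}{d},\qquad h=\Big\lceil\log\Big(1+\frac d\gamma\Big)\Big\rceil,\qquad \eta=\frac{\theta}{h},\qquad \delta=\frac{\eta}{2^h},$$

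and the grids

$$\mathcal Y=\{i\eta: i\in\mathbb Z_+\}\cap[0,1],\qquad \mathcal D=\{\delta(1+\eta)^i:i\in\mathbb Z_+\}\cap[0,2].$$

A *label* is a tuple $\lambda=(\ell,u,v,y,D)$ with a level $\ell\in\{0,\dots,h\}$, distinct vertices $u$ and $v$, $y\in\mathcal Y^d$ and $D\in\mathcal D^d$. It stands for a stretch from $u$ to $v$ on which the resource vector starts near $y$ and rises by about $D$. It is a *root label* if $(\ell,u,v)=(h,s,t)$.

A *split* of $\lambda$ is an ordered pair of labels $(\ell-1,u,w,y,D')$ and $(\ell-1,w,v,y'',D'')$, called its children, such that

$$\|y''-y-D'\|_\infty\le4\eta,\qquad \frac{D}{1+\eta}\le D'+D''\le(1+\eta)D. \tag{6}$$

A *class* is a pair $\kappa=(\lambda,e)$, where $e$ is an arc with head $v$. Its set $\mathbb P(\kappa)$ of partial paths consists of all $P=Q+e$, where $Q$ is a path from $u$ to the tail of $e$, possibly without arcs, satisfying

$$a^w-2\theta\le y\le b^w\qquad\text{for every vertex } w \text{ of } Q, \tag{7}$$

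$$\sum_{e'\in Q}\big\lfloor n\|\tau^{e'}\|_1/\gamma\big\rfloor\le n. \tag{8}$$

Condition (8) holds whenever $\|\tau(Q)\|_1\le\gamma$. Since $Q$ has fewer than $n$ arcs, it implies $\|\tau(Q)\|_1\le2\gamma$.

We introduce non-negative variables $x_{\kappa P}$ for $P\in\mathbb P(\kappa)$, $\zeta_\sigma$ for each split $\sigma$, and $\rho_\lambda$ for each root label. For other labels, $\rho_\lambda=0$. Writing $X_\kappa=\sum_P x_{\kappa P}$, the constraints are

$$\rho_\lambda+\sum_{\sigma\text{ with child }\lambda}\zeta_\sigma=\sum_{\sigma\text{ split of }\lambda}\zeta_\sigma+\sum_{\kappa=(\lambda,e)}X_\kappa\qquad\forall\lambda, \tag{9}$$

$$\sum_{P\in\mathbb P(\kappa)}\tau(P)\,x_{\kappa P}\le D\,X_\kappa\qquad\forall\kappa, \tag{10}$$

$$f=\sum_\kappa\sum_{P\in\mathbb P(\kappa)}x_{\kappa P}\,\chi^P. \tag{11}$$

In (10), $D$ is the vector in the label of $\kappa$. Constraints (9) state that each selected label is either split or covered by a partial path. Constraints (10) bound only the average consumption within a class. Let $C(G)$ be the cone of all $f$ for which (9)–(11) has a solution.

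### 4.2 LP bound

We first show that no feasible path is lost.

**Proposition 3.** *$K^{\rm path}\subseteq C(G)$.*

*Proof.* Take a feasible $s,t$-path with vertices $v_0,\dots,v_L$ and schedule $y^0\le\dots\le y^L$. Group $v_0,\dots,v_{L-1}$ by the value of $\lfloor\|y^i\|_1/\gamma\rfloor$. Each group consists of consecutive vertices, and there are at most $1+d/\gamma\le2^h$ groups. The subpath on a group, followed by the next arc, is called a piece. Arrange the pieces, in order, as the leaves of a tree of depth at most $h$ in which each inner node has two children.

Consider a node that covers $J$ pieces, running from $v_i$ to $v_j$. Put $\Delta=y^j-y^i$ and $\hat\Delta=\Delta+J\delta$, so that $\delta\le\hat\Delta\le\Delta+\eta\le 1+\eta$. Give the node the label $(\ell,v_i,v_j,y,D)$, where $\ell$ is $h$ minus its depth, $y$ is $y^i$ rounded down to $\mathcal Y^d$, and $D$ is $\hat\Delta$ rounded up to $\mathcal D^d$. The latter is possible since $(1+\eta)^2\le2$. We have

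$$\hat\Delta\le D\le(1+\eta)\hat\Delta,\qquad 0\le D-\Delta\le\eta\Delta+\eta+\eta^2\le3\eta.$$

The vector $\hat\Delta$ of an inner node is the sum of those of its children, which gives the second condition of (6). The vectors $y''-y$ and $D'$ differ from the vector $\Delta$ of the left child by at most $\eta$ and $3\eta$, respectively. This gives the first condition.

Now let $Q+e$ be a piece starting at $v_i$. For each vertex $v_l$ of $Q$ we have $\|y^l-y^i\|_1\le\gamma$. Hence $\|\tau(Q)\|_1\le\gamma$, which gives (8). Moreover, $y\le y^l\le y+\eta+\gamma\le y+2\theta$, which gives (7). Finally, $\tau(Q+e)\le\Delta\le D$. Giving weight 1 to the root, the splits and the pieces therefore solves (9)–(11), with $f$ the arc vector of the path. □

For the converse, we must choose one partial path in each of several classes, without changing their distributions and without letting the deviations accumulate. The next proposition does so. Its proof is the linear dependence argument of [5], carried out so as to preserve marginals.

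**Proposition 4.** *Let $\mu_1,\dots,\mu_J$ be probability distributions on finite sets $S_1,\dots,S_J$, and let $g_l:S_l\to[0,\xi]^d$. There are random elements $Z_1,\dots,Z_J$, where $Z_l$ has distribution $\mu_l$, such that with probability one*

$$\Big\|\sum_{l\le j}\big(g_l(Z_l)-\mathbb E_{\mu_l}g_l\big)\Big\|_\infty\le d\xi\qquad\text{for all } j.$$

*Proof.* We maintain distributions $\nu_1,\dots,\nu_J$, initially equal to $\mu_1,\dots,\mu_J$. In step $j=1,\dots,J$, consider the polytope of all tuples of distributions $(\nu'_1,\dots,\nu'_j)$ such that the support of $\nu'_l$ lies in that of $\nu_l$ and

$$\sum_{l\le j}\mathbb E_{\nu'_l}g_l=\sum_{l\le j}\mathbb E_{\mu_l}g_l. \tag{12}$$

It contains the current tuple, by the previous step and because $\nu_j=\mu_j$. Replace the current tuple by a random vertex of the polytope whose expectation is that tuple. After step $J$, draw each $Z_l$ from $\nu_l$. Every step preserves the expectation of $\nu_l$, so $Z_l$ has distribution $\mu_l$.

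The polytope of step $j$ is defined by non-negativity and $j+d$ equations. A vertex thus has at most $j+d$ positive entries. So after step $j$, at most $d$ of $\nu_1,\dots,\nu_j$ are not point masses. Point masses never change later. Hence $\sum_{l\le j}g_l(Z_l)$ differs in at most $d$ terms from the left-hand side of (12) at that vertex, and each term differs by at most $\xi$ per component. □

**Proposition 5.** *Every $f\in C(G)$ is a non-negative combination of the arc vectors of $\varepsilon$-feasible $s,t$-paths.*

*Proof.* Take a solution of (9)–(11), and let $T_\lambda$ be the common value of the two sides of (9). From each root label with $\rho_\lambda>0$, grow a random tree. A node labeled $\lambda$ receives the children of split $\sigma$ with probability $\zeta_\sigma/T_\lambda$, and becomes a leaf of class $\kappa=(\lambda,e)$ with probability $X_\kappa/T_\lambda$. Every label that is reached has $T_\lambda>0$, and the process stops because levels decrease.

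Weight each tree by its probability times the value $\rho$ of its root. By (9) and downward induction on the level, the weighted number of nodes labeled $\lambda$ is $T_\lambda$. The weighted number of leaves of class $\kappa$ is therefore $X_\kappa$.

Fix a tree. Let its leaves, from left to right, have classes $\kappa_1,\dots,\kappa_J$, with arcs $e_j$ and label vectors $y_j$ and $D_j$. Apply Proposition 4 with $\mu_j(P)=x_{\kappa_jP}/X_{\kappa_j}$, $g_j(Q+e_j)=\tau(Q)$ and $\xi=2\gamma$. This gives random partial paths $P_j=Q_j+e_j$. Their concatenation is an $s,t$-walk, and hence a path. As the marginals are preserved, the weighted sum over all trees of the expected arc vector of this path is $f$. It remains to show that the path is always $\varepsilon$-feasible.

For a node of the tree, let $S$ be the sum of the $D_j$ over the leaves below it. By (6) and induction, a node of level $\ell$ satisfies

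$$(1+\eta)^{-\ell}S\le D\le(1+\eta)^\ell S.$$

Since $(1+\eta)^h\le\exp(\theta)\le1+2\theta$, every node has $|D-S|\le2\theta S$, and the root has $S\le 2(1+2\theta)\le4$.

Descend from the root, whose vector $y$ is $y_1$, to leaf $j$. A move to a left child leaves $y$ unchanged. A move to a right child adds the vector $D$ of the left sibling, up to an error of $4\eta$. The leaves below these left siblings are exactly $1,\dots,j-1$. Therefore

$$\Big\|y_j-y_1-\sum_{l<j}D_l\Big\|_\infty\le4\eta h+2\theta\cdot4=12\theta. \tag{13}$$

Let $w$ be a vertex of $Q_i$ and $w'$ a vertex of $Q_j$, with $w$ not after $w'$. By (10), the expectation of $\tau(P_l)$ is at most $D_l$. We apply Proposition 4 to two prefixes, each with error $2d\gamma=2\theta$, and then apply (13) twice. The consumption from $w$ to $w'$ is then at most

$$\sum_{l=i}^{j-1}\tau(P_l)+\tau(Q_j)\;\le\;\sum_{l=i}^{j-1}D_l+4\theta+2\gamma\;\le\; y_j-y_i+30\theta.$$

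By (7), $a^w\le y_i+2\theta$ and $y_j\le b^{w'}$. So $a^w$ plus this consumption is at most $b^{w'}+32\theta=b^{w'}+\varepsilon$, which is (1). □

### 4.3 Size and pricing problem

Let $I$ denote the encoding length of the instance, including $\varepsilon$.

**Proposition 6.** *The number of rows of (9)–(11), the time needed for pricing, and the time needed to construct an equivalent explicit linear formulation are all at most $(\varepsilon^{-1}\log(d+2))^{O(d)}I^{O(1)}$.*

*Proof.* Put $U=\varepsilon^{-1}\log(d+2)\ge2$. We have $h=O(\log(d/\varepsilon))=O(U)$ and $1/\eta=O(U^2)$. Hence $|\mathcal Y|=O(1/\eta)$ and $|\mathcal D|=O((h+\log(1/\eta))/\eta)$ are polynomial in $U$. There are thus $U^{O(d)}n^2$ labels. The numbers of splits and classes are polynomial in this number and $m$, and the grid values have encoding length polynomial in $U$ and $I$. The variables $\rho$ and $\zeta$ can be priced by enumeration.

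For a class $\kappa$, form a network on the pairs $(w,i)$, where $w$ satisfies (7) and $i\in\{0,\dots,n\}$ is the running sum in (8). It starts at $(u,0)$. Add a copy of $e$ from each pair at the tail of $e$ to a terminal. This network is acyclic and has $O(nm)$ arcs. Its paths from the start to the terminal correspond to $\mathbb P(\kappa)$.

Every coefficient of $x_{\kappa P}$ is a constant plus a sum over the arcs of $P$. Pricing for $\kappa$ is therefore a shortest path problem in this network. Replacing the variables $x_{\kappa P}$ by a flow in it gives the explicit formulation, because flows in acyclic networks decompose into paths. □

The depth $h$ does not depend on $n$, because consumption is averaged within the leaves. This is why $n$ does not appear in the base of the exponential factor.

## 5 General path programming problems

We return to arbitrary graphs and classical resources. Let $d$ be the number of resources whose consumption is non-negative on every arc. We call the other $d'$ resources *signed*.

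### 5.1 Cycles and signed resources

Labeling algorithms for $k$-cycle elimination keep a number of labels that is factorial in $k$ [13]. For a vertex-colored generalization, time $2^{o(k\log k)}n^{O(1)}$ is impossible under ETH [11]. We only need a set of walks that contains all paths and consists of $k$-cycle-free walks, and such a set is cheaper to describe.

We use the following result [18]. For $q\le n$, one can construct in time $2^{O(q)}n^{O(1)}$ a family $\Phi$ of $2^{O(q)}\log n$ maps $V\to\{1,\dots,q\}$ such that each set of at most $q$ vertices is mapped injectively by some member.

**Proposition 7.** *In time $2^{O(k)}(n/\varepsilon)^{O(d')}I^{O(1)}$ one can construct an acyclic graph $G^*$, carrying the $d$ non-negative resources and with a sink as in Section 4. Each of its arcs is either artificial or a copy of an arc of $G$, so that its source-sink paths project to $s,t$-walks of $G$. Moreover:*

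1. *Every feasible $s,t$-path of $G$ is the projection of a feasible path of $G^*$.*
2. *Every $\varepsilon$-feasible source-sink path of $G^*$ projects to an $\varepsilon$-feasible $k$-cycle-free walk.*

*Proof.* Take $\Phi$ for $q=\min\{2k,n\}$. For $j\ge-1$, let block $j$ consist of the positions in $\{0,\dots,n-1\}$ between $jk$ and $jk+2k-1$. The even blocks partition the positions, and so do the odd blocks. Any two positions at distance at most $k$ share a block.

A vertex of $G^*$ is a state with the following components:

- a vertex $v\in V$ and a position $i$;
- for each of the two parities, a map $\varphi\in\Phi$ and a set $S\subseteq\{1,\dots,q\}$ of used colors;
- a vector $g\in[0,1]^{d'}$ of multiples of $\varepsilon/n$.

There are at most $n^2(2^q|\Phi|)^2(1+n/\varepsilon)^{d'}$ states.

An arc $e=(u,v)$ has a copy from a state at $(u,i)$ to a state at $(v,i+1)$ if the following rules are met. For each parity, if $i+1$ starts a block of that parity, the new map $\varphi$ is arbitrary and the new set is $\{\varphi(v)\}$. Otherwise the map is kept, $\varphi(v)\notin S$ is required, and $\varphi(v)$ is added to $S$. On the signed resources, we require $\max\{a^v,g+\tau^e\}\le b^v$, and the new $g$ is this maximum rounded down.

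A new source has artificial arcs to all states at $(s,0)$ in which both color sets contain just the color of $s$, and $g$ is $a^s$ rounded down. All states at $t$ have artificial arcs to a new sink. For the $d$ non-negative resources, states and copies inherit their data from $G$. The new terminals have window $[0,1]^d$, and artificial arcs consume nothing. Positions increase along copies of arcs, so $G^*$ is acyclic.

For the first claim, choose for each block a map that is injective on the vertices of the path in that block. By induction, $g$ never exceeds the earliest schedule. Hence all transitions exist, and the schedule of the non-negative resources carries over.

For the second claim, the vertices within a block have distinct colors, so the walk is $k$-cycle-free. By induction, the earliest schedule of the signed resources at position $i$ is at most $g+(i+1)\varepsilon/n$, which is at most $b^v+\varepsilon$. The other resources are $\varepsilon$-feasible by assumption. □

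### 5.2 Complexity of the pricing problem

We can now state the main result.

**Proposition 8.** *Consider a PP problem with arc-additive coefficients, $d$ classical resources with non-negative consumption, and $d'$ signed classical resources. Fix $p\ge1$. For every $k\ge1$ and rational $\varepsilon\in(0,1/2]$ there is a polyhedral cone $K$ with the following properties.*

1. *Minimizing $c^Tf$ over the integer points of $K\cap M$ is an exact reformulation of the PP problem.*
2. *$K^{\rm path}\subseteq K\subseteq K_p\cap K^{\rm walk}_{k,\varepsilon}$. In particular,*
$$\max\Big\{z(K_p),\ \max_{j\le k}z(K_j^\varepsilon)\Big\}\le z(K)\le z(K^{\rm path}).$$
*If $G$ is acyclic, $z(K)$ is at least the path bound of the widened instance.*
3. *The pricing problem can be solved, and an explicit linear formulation of $K$ can be constructed, in time*
$$2^{O(k)}\,\big(\varepsilon^{-1}\log(d+2)\big)^{O(d)}\,(n/\varepsilon)^{O(d')}\,I^{O(p)}, \tag{14}$$
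*where the hidden constants are absolute.*

*Proof.* Let $G^*$ be as in Proposition 7. If $d=0$, let $C(G^*)$ be its cone of source-sink flows. Let $C'$ be the image of $C(G^*)$ under the map that adds up the copies of each arc, and put $K=K_p\cap C'$.

Propositions 3 and 7 give $K^{\rm path}\subseteq C'$. Propositions 5 and 7 give $C'\subseteq K^{\rm walk}_{k,\varepsilon}$. Together with (5), this proves the inclusions and inequalities of the second statement. In an acyclic graph all walks are paths, which gives its last sentence.

The first statement follows from Proposition 1, since $K_p\subseteq K_1$. The third follows from Proposition 2 and from Proposition 6 applied to $G^*$. □

The master problem has more linking rows than that of [9], but their number is also bounded by (14). Any resource may be left out of $G^*$. The reformulation then remains exact, and only the guarantee for that resource is lost.

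Substituting in (14), and using the remark after (1) together with (5), gives the following.

**Corollary 1.** *The reformulation has polynomial size and polynomially solvable pricing for $k=O(\log n)$ in both of the following cases.*

1. *The number of resources is fixed and $1/\varepsilon=n^{O(1)}$.*
2. *The values $\varepsilon$ and $d'$ are fixed and $d=O(\log n/\log\log\log n)$.*

*In the first case, if the resource data are integers with ranges $n^{O(1)}$, then $\varepsilon$ can be chosen so that $z(K)\ge z(K_j)$ for all $j\le k$.*

### 5.3 Limits on the strength of a formulation

We use two known results. First, every extended formulation of the traveling salesman polytope on $N$ vertices has $2^{\Omega(N)}$ inequalities [22]. Second, under ETH there is a constant $c_0>0$ such that Hamiltonian paths in digraphs on $N$ vertices cannot be detected in time $2^{c_0N}N^{O(1)}$. The latter follows from the sparsification lemma and the standard linear reductions [7, Chapter 14].

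**Proposition 9.**

1. *For every $k\ge4$ there is an instance with $k+1$ vertices and no resources in which $K^{\rm path}=K_k=K^{\rm walk}_{k,\varepsilon}$, and every extended formulation of this cone has $2^{\Omega(k)}$ inequalities.*
2. *Let $N=d\lfloor\log(1/\varepsilon)\rfloor\ge3$. There is an acyclic instance of size $N^{O(1)}$ with $d$ capacity resources in which $K^{\rm path}=K^{\rm walk}_{k,\varepsilon}$ for all $k$, and every extended formulation of this cone has $2^{\Omega(N)}$ inequalities.*
3. *Under ETH there is no constant $c_1$ such that, for every fixed $k$, a number between $z(K_k)$ and $z(K^{\rm path})$ can be computed in time $O(I^{c_1})$. This holds even for acyclic graphs with one capacity resource.*

*Proof.* For the first statement, put $N=k-1$. Take the complete digraph on $N$ vertices, with arcs from $s$ to every vertex and from every vertex to $t$. A $k$-cycle-free walk cannot make $N+1$ consecutive visits to $V'$. It thus has at most $k$ arcs and is a path.

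Every partial path of roughly length $k$ ends at $t$. By the first linking condition, those of positive weight start at $s$. So the three cones coincide.

Fix the flow out of $s$ to 1 and the total arc flow to $N+1$. This leaves the convex hull of the Hamiltonian $s,t$-paths. Identifying $s$ with $t$ and forgetting directions projects it onto the traveling salesman polytope on $N+1$ vertices. Adding equations and projecting require no further inequalities, so the bound of [22] applies.

For the second statement, put $\beta=\lfloor\log(1/\varepsilon)\rfloor$. Index $N$ items by the pairs $(r,i)$ with $1\le r\le d$ and $0\le i<\beta$. Place $N$ layers between $s$ and $t$, each containing a copy of every item, with all arcs between consecutive layers. Entering a copy of $(r,i)$ consumes $2^i$ of resource $r$. All windows are $[0,2^\beta-1]$. Since $\varepsilon(2^\beta-1)<1$, the cones coincide.

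A sum of powers of two that equals $2^\beta-1$ has at least $\beta$ terms, with equality only for $1,2,\dots,2^{\beta-1}$. Every $s,t$-path enters exactly $N$ copies of items. So it exhausts all resources if and only if it enters every item once. Fixing the flow out of $s$ to 1 and each total consumption to $2^\beta-1$ therefore leaves the convex hull of all orderings of the items. This again projects onto the traveling salesman polytope on $N+1$ vertices.

For the third statement we group layers, in the spirit of [21]. Let $k\ge2$, and let $F$ be a digraph on $\{0,\dots,N-1\}$. We may assume that $k$ divides $N$. Otherwise, append a short directed path whose first vertex has an arc from every old vertex.

Place $k-1$ copies of the vertex set of $F$ between $s$ and $t$. For $u$ and $v$ in consecutive layers, add one arc for each set $S$ of $N/k$ vertices that is spanned by a path of $F$ starting at an out-neighbor of $u$ and ending at $v$. The condition on the start is dropped for $u=s$, and that on the end for $v=t$. This arc consumes $\sum_{i\in S}2^i$, and its cost is minus its consumption. The capacity is $2^N-1$, and the side constraint fixes the flow out of $s$ to 1.

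All $s,t$-paths have $k$ arcs, so $K_k=K^{\rm path}$ as in the first statement. By the counting argument above, $z(K^{\rm path})=-(2^N-1)$ if and only if $F$ has a Hamiltonian path. Dynamic programming over the subsets of each $S$ constructs the instance in time

$$\binom N{N/k}2^{N/k}N^{O(1)}\le(6k)^{N/k}N^{O(1)}.$$

An algorithm as in the statement, with $c_1\ge1$, would thus detect Hamiltonian paths in time $(6k)^{c_1N/k}N^{O(1)}$. For large $k$ this contradicts ETH. □

In the first two statements, every cone between $K^{\rm path}$ and $K^{\rm walk}_{k,\varepsilon}$ equals $K^{\rm path}$. The lower bounds therefore apply to all linear formulations with our guarantee, however they are constructed. For $d'=0$ and $\varepsilon\le1/\log(d+2)$, the bound (14) is $2^{O(k+d\log(1/\varepsilon))}I^{O(p)}$, so its exponent is optimal up to a constant factor. Padding the first instance with isolated vertices shows that $k=O(\log n)$ is the best possible order for polynomial size.

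## 6 A crew scheduling example

The crew scheduling model of [9, Section 6] has an acyclic graph and three resources. Work duration, limited by $W$, and the break counter have non-negative consumption. Duty length, limited by $L$, is reset at a break and is therefore signed. Widening does not affect the integer break counter.

Let $z_{\rm SP}(W,L)$ be the set partitioning bound. Proposition 8 gives an exact formulation of size polynomial in $I$ and $1/\varepsilon$ with

$$z_{\rm SP}\big((1+\varepsilon)W,(1+\varepsilon)L\big)\le z(K)\le z_{\rm SP}(W,L).$$

For three resources, ordinary rounding would also achieve this. Section 4 adds that, for fixed $\varepsilon$, the size remains polynomial with $O(\log n/\log\log\log n)$ further cumulative limits, each widened in the same way.

The gain over partial paths can be large, even in acyclic graphs with one resource. Consider a chain of $n\ge3$ vertices with capacity 1, in which one path must be selected, and put $\varepsilon=1/n$. The first and the last link each consist of two parallel arcs. The heavy arc has consumption $1/2+\varepsilon$ and cost 0, and the light arc has consumption 0 and cost 1. All other links have zero consumption and cost. No $\varepsilon$-feasible path uses both heavy arcs, so $z(K)=z(K^{\rm path})=1$.

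For $j<n-1$, cut the chain into partial paths of roughly length $j$. Give the first and the last partial path weight $1/(1+2\varepsilon)$ in the heavy version, and the remaining weight in the light version. The first partial path starts at load 0 and ends at average load $1/2$. The intermediate ones carry load $1/2$. The last one starts at $1/2-\varepsilon$ if it is heavy and at 1 if it is light, which also averages to $1/2$. This solution is feasible, so $z(K_j)<4/n$ for every $j<n-1$.

## 7 A vehicle routing example

Consider capacitated vehicle routing with integer demands and polynomially bounded capacity. For $k=O(\log n)$, Corollary 1 gives a formulation of polynomial size whose bound is at least $z(K_j)$ for all $j\le k$. By the second statement of Proposition 8, its bound is also at least that of $k$-cycle elimination.

Clustered instances, like those in [17], show the difference with constant length. Take $g$ clusters of $q\ge3$ customers with zero demand. Let travel cost 0 within a cluster, 1 between a customer and the depot, and 2 between clusters. The optimal value is $2g$.

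For $j<q$, give equal weights to all paths with $j$ arcs inside the clusters, scaled so that each customer is visited once. Every arc within a cluster then carries flow $1/(q-1)\le1/2$, so (4) holds with $\pi=0$. Hence $z(K_j)=0$.

A $q$-cycle-free walk makes at most $q$ consecutive visits to a cluster and pays 2 for each such stay. With $k=q$ we therefore have $z(K)=2g$. For $q=\Theta(\log n)$, our formulation has polynomial size and attains the optimal value. The enumeration in [9] needs $n^{\Omega(\log n)}$ partial paths to reach a length with a positive bound.

## 8 Conclusions

Polynomial pricing is compatible with a much stronger bound than partial paths of constant length provide. Up to a tolerance on the resource windows, a formulation of polynomial size dominates the partial path bounds of logarithmic length, and the path bound on acyclic graphs. For a fixed tolerance, this holds with almost logarithmically many resources of non-negative consumption.

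The guarantee compares with the widened instance and is not a ratio to the original path bound. The constants are large, and we make no claim about practical running times. For fixed $\varepsilon$, our upper and lower bounds on the size have exponents $O(k+d\log\log d)$ and $\Omega(k+d)$. Whether a linear formulation can attain the latter remains open.
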